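# Sharp iteration complexity of shift-grid composite-step methods with an exact penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm $\mathrm{SSARC_qK}$ (Pei et al., arXiv:2503.11254) for equality constrained optimization combines a vertical step with a shifted Newton step whose shift comes from a finite grid. Its worst-case complexity was left open. We determine what any grid can achieve in methods of this design. These methods take the full vertical step near feasibility, use no second-order correction, use model Hessians no larger in norm than the exact one, and decrease an $\ell_2$ penalty function whose parameter is bounded away from zero.

For a fixed number $m$ of shifts and $\epsilon\to0$, the optimal worst-case iteration count is $K\Delta/(t_m\epsilon^2)$, up to a factor arbitrarily close to one. Here $K$ is a curvature bound, $\Delta$ is the initial merit gap, and $t_m\le m$ is explicit. Under simple decrease, $t_m$ is Nesterov's momentum sequence. The lower bound holds on analytic problems in three variables and applies to $\mathrm{SSARC_qK}$ with exact Hessians. A variant with convexified reduced Hessians attains it, assuming Lipschitz second derivatives, regular constraints and a large enough fixed penalty parameter. Within the class, every geometric grid of fixed ratio needs $\Omega(\epsilon^{-2})$ iterations, and an $O(\epsilon^{-3/2})$ bound would require $\Omega(\epsilon^{-1/2})$ distinct shifts.

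## 1 Introduction

Cubic regularization finds an $\epsilon$-stationary point of an unconstrained problem with Lipschitz Hessian in $O(\epsilon^{-3/2})$ iterations [1, 2], and this order is optimal [3]. The method $\mathrm{ARC_qK}$ of Dussault, Migot and Orban [4] replaces the cubic subproblem by Newton systems with prescribed shifts, all solved by one Lanczos process. It keeps this order provided that the solves are accurate enough and an admissible shift comparable to the step length is always available.

Pei, Lin, Shao, Louzeiro and Zhu [5] carried this design over to equality constraints. They proved global convergence of their method $\mathrm{SSARC_qK}$ and listed its complexity as future work. For first-order SQP methods, $O(\epsilon^{-2})$ iterations suffice [6]. Dimou and O'Neill [7] obtained $O(\epsilon^{-3/2})$ with cubic subproblems and second-order corrections. The same order is stated in [8] for an uncorrected method, under the hypothesis that its regularization parameter is bounded independently of $\epsilon$. These results do not describe the effect of a grid when the constraints are curved.

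We show that the gaps of the grid then decide the complexity. Informally, suppose that the reduced gradient has size $\epsilon$ and the reduced Hessian is negligible. A step with shift $1/r$ gains $r\epsilon^2$ in the objective and creates a violation that costs $Kr^2\epsilon^2$ in the penalty function. The next vertical step refunds this cost. A following step with shift $1/r'$ therefore decreases the penalty function only if
$$K(r')^2\le r'+Kr^2 .$$
So the steps can lengthen only gradually, and the method stays behind the first wide gap in its grid.

We call the largest attainable $r$ the *reach* $R$ of the grid. For the class defined in Section 2, we prove that $\Delta/(R\epsilon^2)$ is the leading term of the complexity, up to an arbitrarily small change in $K$ (Theorems 1 and 3). Maximizing the reach gives the optimal grid. We also construct a single problem that needs almost $\epsilon^{-2}$ iterations for all small $\epsilon$, from an open set of starting points (Theorem 2).

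The rejection of good steps because of constraint curvature is the Maratos effect [9, 10]. Yuan [11] showed that it can reduce a trust-region method for nonsmooth problems to linear convergence. Jarre [12] bounded the number of descent steps needed in a winding valley, and our example shares that geometric idea. Unconstrained lower bounds for Newton's method and for radius updates appear in [13, 14]. We have not found earlier bounds in terms of the reach of a grid.

Section 2 defines the class of methods and the algorithm that attains the bounds. Section 3 contains the proofs. Section 4 evaluates the results for the parameters of [5], and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm.

## 2 Development of the framework and the algorithm

Consider
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0 .$$
Let $g=\nabla f$, let $J$ be the Jacobian of $c$, and let $L(x,s)=f(x)-s^Tc(x)$. At an iterate $x_k$, let the columns of $Z_k$ be an orthonormal basis of the null space of $J_k$. Put
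$$J_k^\dagger=J_k^T(J_kJ_k^T)^{-1},\qquad v_k^c=-J_k^\dagger c_k,\qquad P_k=Z_kZ_k^T,$$
$$p_k=P_kg_k,\qquad s_k=(J_k^\dagger)^Tg_k,\qquad W_k=\nabla_{xx}^2L(x_k,s_k).$$
Thus $s_k$ is the least-squares multiplier. The index $k$ counts accepted steps only. Following the stopping rule of [5], $T_\epsilon$ is the first $k$ with $\max\{\|p_k\|,\|c_k\|\}\le\epsilon$, or $\infty$ if there is none.

The penalty function and its model are
$$\phi(x,\mu)=f(x)+\mu\|c(x)\|,\qquad q_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd+\mu_k\|c_k+J_kd\| .$$
We write $\Delta q_k(d)=q_k(0)-q_k(d)$.

Fix $\mu,\varrho>0$ and $\eta\in[0,1)$. A finite or infinite run $x_{k+1}=x_k+d_k$ is *admissible* if each step has the following properties.

**(S1)** $d_k=\alpha_kv_k^c+Z_ku_k$, where $0\le\alpha_k\le1$ and, for some shift $\lambda_k>0$,
$$u_k^T\big[Z_k^T(g_k+B_kd_k)+\lambda_ku_k\big]=0 .$$

**(S2)** $\alpha_k=1$ whenever $\|v_k^c\|\le\varrho\min\{1,\|p_k\|\}$.

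**(S3)** $B_k$ is symmetric and $\|B_k\|\le\|W_k\|$.

**(S4)** $\phi(x_k,\mu_k)-\phi(x_{k+1},\mu_k)\ge\max\{0,\eta\Delta q_k(d_k)\}$ for some $\mu_k\ge\mu$.

Condition (S1) holds for the exact solution of the shifted system and for every conjugate gradient iterate. Some restriction like (S3) is needed, because an arbitrary $B_k$ could imitate any shift. The value $\eta=0$ means simple decrease. No rule for choosing the shifts is imposed, so they may be chosen with full knowledge of the problem.

Let $\Lambda\subset(0,\infty)$ and $K>0$. A *$K$-ladder* in $\Lambda$ is a sequence $0=r_0<r_1<\dots<r_j$, $j\ge0$, such that
$$1/r_i\in\Lambda,\qquad K\big(r_i^2-(1-\eta)r_{i-1}^2\big)\le(1-\eta)r_i\qquad(1\le i\le j). \tag{1}$$
The *reach* $R_K(\Lambda)$ is the supremum of $r_j$ over all $K$-ladders. It is nonincreasing in $K$. Define also
$$t_0=0,\qquad t_i^2=(1-\eta)(t_i+t_{i-1}^2),\quad t_i>0\quad(i\ge1). \tag{2}$$
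For $\eta=0$ this is the sequence in Nesterov's accelerated gradient method [15].

The upper bounds use the following algorithm, in which $\mu_k=\mu$.

> **Algorithm 1.** Given $x_0$, a finite grid $\Lambda$, $\eta\in(0,1)$ and $\mu>0$, repeat until the stopping rule holds.
>
> 1. Set $H_k=P_kW_kP_k$. Obtain $B_k$ from $H_k$ by replacing its negative eigenvalues by zero.
> 2. Compute $h_k(\lambda)=-(B_k+\lambda I)^{-1}p_k$ for all $\lambda\in\Lambda$.
> 3. For $\alpha=1,\frac12,\frac14,\dots$ in turn, test $d=\alpha v_k^c+h_k(\lambda)$ for the shifts in increasing order. Accept the first step that satisfies (S4).

Since $B_kv_k^c=0$, changing $\alpha$ needs no new solve, and (S1) and (S3) hold. Step 1 may need an eigendecomposition. The purpose of the algorithm is to show that the lower bounds are sharp.

## 3 Worst-case complexity

We consider problems with the following properties.

**(A1)** On an open convex set containing the iterates and trial points, $f\ge f_{\rm low}$, the first and second derivatives of $f$ and $c$ are bounded by $M$, and the second derivatives are $M$-Lipschitz. Moreover, $\phi(x_0,\mu)-f_{\rm low}\le\Delta$.

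**(A2)** At every iterate, $J_k$ has full row rank, $\|J_k^\dagger\|\le M$ and $\|s_k\|\le\mu-1/M$.

**(A3)** On the set in (A1), the Lipschitz constants of $g$ and $J$ satisfy $L_g+\mu L_J\le2K$.

### 3.1 Preliminary results

We first bound the reach.

**Lemma 1.**

(a) *If $|\Lambda|\le m$, then $R_K(\Lambda)\le t_m/K$, with equality for $\Lambda=\{K/t_1,\dots,K/t_m\}$. Moreover, $1-\eta\le t_m\le m$.*

(b) *Suppose that distinct elements of $\Lambda$ differ by a factor of at least $\psi\ge1$, and that $\psi>1$ or $\eta>0$. Then*
$$R_K(\Lambda)\le\frac{1-\eta}{K\,(1-(1-\eta)\psi^{-2})}.$$

*Proof.* Let $G(t)$ be the positive root $\xi$ of $\xi^2=(1-\eta)(\xi+t^2)$. The function $G$ is increasing on $[0,\infty)$, and (1) says that $Kr_i\le G(Kr_{i-1})$. By induction, $Kr_i\le t_i$.

Since $t_1=1-\eta>t_0$, the sequence $(t_i)$ increases, so $r_i=t_i/K$ is a ladder. From $t_i^2-t_{i-1}^2\le t_i$ we get $t_i-t_{i-1}\le1$. This proves (a). For (b), insert $r_{j-1}\le r_j/\psi$ into (1). ∎

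The feasible set of our example is a helix. Fix $b\in(0,1]$ and $\kappa>0$, and put $\omega=\kappa/b$ and $\chi=1+b^2$. For $x=(y,z)\in\mathbb R^2\times\mathbb R$, let
$$f(x)=F(z),\qquad c(x)=y-\gamma(z),\qquad\gamma(z)=\frac b\omega(\cos\omega z,\sin\omega z). \tag{3}$$
We require the slope $\sigma=-F'$ to satisfy
$$0<\sigma\le\bar\sigma,\qquad0\le F''\le\sigma . \tag{4}$$

We have $\|\gamma'\|=b$, $\|\gamma''\|=\kappa$, $\gamma'\perp\gamma''$ and $J=[\,I,\,-\gamma'\,]$. Hence $L_J\le\kappa$ and $\|J^\dagger\|\le1$. With $\sigma_k=\sigma(z_k)$, direct computation gives
$$Z_k=\frac{(\gamma'(z_k),1)}{\sqrt\chi},\qquad\|p_k\|=\frac{\sigma_k}{\sqrt\chi},\qquad s_k=\frac{\sigma_k\gamma'(z_k)}{\chi},\qquad\|W_k\|=F''(z_k)\le\sigma_k .$$

Let $\tau_k=1/\lambda_k$ if $u_k\ne0$, and $\tau_k=0$ otherwise. Define
$$K_*=\frac{\mu\kappa}{2\chi},\qquad e_k=\frac{\chi}{\sigma_k}\sqrt{\frac{2\|c_k\|}{\kappa}},$$
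so that $\mu\|c_k\|=K_*e_k^2\|p_k\|^2$. The next lemma describes one step.

**Lemma 2.** *There are $\zeta_0>0$ and $C\ge1$, depending only on $b,\kappa,\mu,\varrho$, with the following property. Let $\bar\tau\ge1$ and $\zeta:=\bar\sigma\bar\tau^2\le\zeta_0$. If $e_k\le2\bar\tau$, then every admissible step for (3)–(4) satisfies*
$$|z_{k+1}-z_k-\sigma_k\tau_k/\chi|\le C\zeta\sigma_k, \tag{5}$$
$$e_{k+1}\le\tau_k+C\zeta, \tag{6}$$
$$K_*\tau_k^2\le(1-\eta)(\tau_k+K_*e_k^2)+C\zeta(1+\tau_k). \tag{7}$$

*Proof.* We have $\|v_k^c\|\le\|c_k\|=O(\sigma_k^2\bar\tau^2)=O(\zeta\sigma_k)$. For small $\zeta_0$, (S2) gives $\alpha_k=1$, so $c_k+J_kd_k=0$. With $w=z_{k+1}-z_k$, it follows that
$$\|c_{k+1}\|=\frac b\omega\,\big|e^{\mathrm i\omega w}-1-\mathrm i\omega w\big| .$$
Taylor's formula gives an upper bound, and the real part gives a lower bound:
$$\frac\kappa2w^2\Big(1-\frac{\omega^2w^2}{12}\Big)\le\|c_{k+1}\|\le\frac\kappa2w^2 . \tag{8}$$
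If $\omega|w|\ge2$, the imaginary part gives $\|c_{k+1}\|\ge b|w|/2$.

We first exclude long steps. Since $F$ is convex, $f_k-f_{k+1}\le\sigma_kw$. Thus (S4) implies
$$\|c_{k+1}\|\le\|c_k\|+\sigma_k|w|/\mu . \tag{9}$$
For small $\zeta_0$, this rules out $\omega|w|\ge2$. Then $\|c_{k+1}\|\ge\kappa w^2/3$ by (8), and (9) yields $w=O(\sigma_k\bar\tau)$. Since
$$w=u_k/\sqrt\chi+O(\zeta\sigma_k), \tag{10}$$
both $u_k$ and $\|d_k\|$ are $O(\sigma_k\bar\tau)$.

If $u_k=0$, then (10) is (5). Otherwise $u_k$ is a nonzero scalar, and (S1) and (S3) give
$$\lambda_ku_k=-Z_k^T(g_k+B_kd_k)=\frac{\sigma_k}{\sqrt\chi}\big(1+O(\sigma_k\bar\tau)\big).$$
Hence $\sigma_k\tau_k/\sqrt\chi=u_k+O(\zeta\sigma_k)$, and (5) follows from (10).

By (4), $\sigma_{k+1}\ge\sigma_k\exp(-|w|)$. Using (8) and (5), we obtain
$$e_{k+1}\le\frac{\chi|w|\exp|w|}{\sigma_k}\le\frac{\chi|w|}{\sigma_k}+O(\zeta)\le\tau_k+O(\zeta),$$
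which is (6).

Finally, $d_k^TB_kd_k=O(\zeta\sigma_k^2)$, so
$$\Delta q_k(d_k)=\sigma_kw+\mu_k\|c_k\|+O(\zeta\sigma_k^2).$$
Insert this into (S4) and multiply by $\mu/\mu_k\le1$ to get
$$\mu\|c_{k+1}\|\le(1-\eta)\big(\sigma_k|w|+\mu\|c_k\|\big)+O(\zeta\sigma_k^2).$$
By (8), (5) and $w^4=O(\zeta^2\sigma_k^2)$, the left side is at least
$$\frac{\sigma_k^2}{\chi}\big(K_*\tau_k^2-O(\zeta)(1+\tau_k)\big).$$
Dividing by $\sigma_k^2/\chi$ and using (5) on the right gives (7). ∎

The errors in Lemma 2 do not accumulate, however long the run is.

**Lemma 3.** *Let $0<K'<K_*$. There is $\zeta_1>0$, depending only on $b,\kappa,\mu,\varrho,\eta,K'$, with the following property. Let an admissible run for (3)–(4) use shifts from $\Lambda$. Suppose that*
$$\bar\tau\ge\max\{1,R_{K'}(\Lambda)\},\qquad\zeta:=\bar\sigma\bar\tau^2\le\zeta_1,\qquad e_0\le\zeta .$$
*Then $e_k\le2\bar\tau$ at every iterate, and every step satisfies (5) and $\tau_k\le R_{K'}(\Lambda)$.*

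*Proof.* Let $\hat\tau_k=\max\{0,\tau_0,\dots,\tau_{k-1}\}$. We show by induction that $e_k\le\hat\tau_k+C\zeta$ and that $\hat\tau_k$ is the last term of a $K'$-ladder. Both claims hold for $k=0$.

Suppose that they hold at $k$. For small $\zeta_1$ we have $e_k\le2\bar\tau$, so Lemma 2 applies, and (6) gives the first claim at $k+1$.

For the second claim, we may assume $\tau_k>\hat\tau_k$. It suffices to show that
$$K'\big(\tau_k^2-(1-\eta)\hat\tau_k^2\big)\le(1-\eta)\tau_k .$$
This is immediate if $\tau_k\le(1-\eta)/K'$. Otherwise $1=O(\tau_k)$ and $e_k^2\le\hat\tau_k^2+O(\zeta)\tau_k$. For small $\zeta_1$, (7) then gives
$$K_*\big(\tau_k^2-(1-\eta)\hat\tau_k^2\big)\le\big(1-\eta+O(\zeta)\big)\tau_k\le\frac{K_*}{K'}(1-\eta)\tau_k .$$
This completes the induction. ∎

### 3.2 Lower bounds

**Theorem 1.** *Let $K,\Delta,\mu,\varrho>0$, $\eta\in[0,1)$ and $\delta\in(0,1)$. There are $M=M(K,\mu,\delta)$ and $\epsilon_0>0$ such that the following holds for each $\epsilon\le\epsilon_0$. There is a real-analytic problem in $\mathbb R^3$, with a feasible starting point and satisfying (A1)–(A3), on which*
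$$T_\epsilon\ge(1-\delta)\frac{\Delta}{R\,\epsilon^2}.$$
*This bound holds for every admissible run and every $R$ such that $R\ge R_{(1-\delta)K}(\Lambda)$ and $\epsilon\le\epsilon_0\min\{R,R^{-2}\}$, where $\Lambda$ is the set of shifts used by the run.*

*Proof.* Choose $b$ so small that $\chi^{-2}>1-\delta$, and put $\kappa=2K/(\mu\chi)$. Then
$$K':=(1-\delta)K<K/\chi^2=K_* .$$
In (3), take
$$\bar\sigma=\chi\epsilon,\qquad F(z)=\bar\sigma\log(1+e^{-z}),\qquad\sigma(z)=\frac{\bar\sigma}{1+e^z}.$$
Then (4) holds. Start at the feasible point with $F(z_0)=\Delta$.

We have $f\ge0$, $L_g\le\bar\sigma$, $\|s_k\|\le\bar\sigma$ and $\mu L_J\le2K/\chi$. The derivatives of orders one to three are bounded on $\mathbb R^3$, uniformly in $\epsilon\le1$. So (A1)–(A3) hold for small $\epsilon_0$.

For small $\epsilon_0$ we also have $z_0\le1-\Delta/\bar\sigma$. On the other hand, $\|p_k\|\le\epsilon$ requires $z_k\ge\log(\sqrt\chi-1)$. The run must therefore advance in $z$ by at least $\Delta/(\chi\epsilon)-O(1)$.

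Let $\bar\tau=\max\{1,R\}$. Then $\zeta\le2\epsilon_0\min\{1,R\}$, so Lemma 3 applies. By (5), each step advances by at most
$$\epsilon(R+2C\zeta)\le\epsilon R(1+4C\epsilon_0).$$
Since $1/\chi>1-\delta$, the claim follows for small $\epsilon_0$. ∎

Theorem 1 with $\delta/2$ in place of $\delta$, together with Lemma 1, gives explicit bounds.

**Corollary 1.** *Let $\delta\in(0,1)$. On these problems, every admissible run has the following properties.*

(a) *There is $\epsilon_1>0$, independent of $m$, such that a run with at most $m$ distinct shifts and $t_m^2\epsilon\le\epsilon_1$ has*
$$T_\epsilon\ge(1-\delta)\frac{K\Delta}{t_m\epsilon^2}.$$
*In particular, $T_\epsilon=O(\epsilon^{-3/2})$ requires $m=\Omega(\epsilon^{-1/2})$.*

(b) *If distinct shifts differ by a factor of at least $\psi\ge1$, and $\psi>1$ or $\eta>0$, then for all small $\epsilon$*
$$T_\epsilon\ge(1-\delta)\,\frac{1-(1-\eta)\psi^{-2}}{1-\eta}\,\frac{K\Delta}{\epsilon^2}.$$

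Slow convergence needs neither an exactly feasible start nor a problem that depends on $\epsilon$.

**Theorem 2.** *Let $m\ge1$, $\nu\in(0,1]$ and $\mu,\varrho>0$. There are a real-analytic problem in $\mathbb R^3$ satisfying (A1) and (A2), and a nonempty open set of starting points, such that every admissible run from this set with at most $m$ distinct shifts has*
$$T_\epsilon=\Omega\big(\epsilon^{-(2+\nu)/(1+\nu)}\big)\qquad(\epsilon\to0).$$

*Proof.* We may take $\eta=0$. Let $b=\kappa=1$ and $\ell(z)=2+\log(1+e^z)$. Put
$$\sigma=\bar\sigma\,\ell^{-1-\nu},\qquad F(z)=\int_z^\infty\sigma .$$
Since $0<\ell'<1$ and $\ell>2$, condition (4) holds.

Let $K'=K_*/2$ and $\bar\tau=\max\{1,m/K'\}$. Fix $\bar\sigma\le\mu/2$ with $\zeta=\bar\sigma\bar\tau^2\le\zeta_1$. The starting points with $e_0<\zeta$ and $|z_0|<1$ form a bounded open set, and (A1) and (A2) hold.

By Lemmas 1 and 3, $|z_{k+1}-z_k|=O(\ell(z_k)^{-1-\nu})$. Hence
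$$\ell(z_{k+1})^{2+\nu}\le\ell(z_k)^{2+\nu}+O(1).$$
It follows that $\|p_k\|=\Omega\big((k+1)^{-(1+\nu)/(2+\nu)}\big)$. ∎

We now check that these results cover the algorithm of [5].

**Corollary 2.** *Consider $\mathrm{SSARC_qK}$ with $B_k=W_k$, as in the experiments of [5], and with any fixed parameters and finite grid. Let $\mu$ be its initial penalty parameter and $\eta$ its acceptance threshold. Its runs satisfy the bounds of Corollary 1 for all small $\epsilon$, and the bound of Theorem 2 when $\bar\sigma$ is chosen small enough.*

*Proof.* Conditions (S1), (S3) and (S4) are built into the method. It takes $\alpha_k=1$ whenever $\|v_k^c\|\le\theta\sqrt{\beta_k}$, where $\theta$ is fixed. Its parameter $\beta$ decreases only by being reset to $\|u\|/\lambda$ for a computed trial step $u$.

We prove (S2) with $\varrho=\theta$ by induction on $k$. Suppose that it holds before iteration $k$. Then Lemma 3 applies up to $x_k$. Let $\lambda_{\max}$ be the largest shift. Since $\tau_i\ge1/\lambda_{\max}$, inequality (5) gives $z_0<\dots<z_k$ when $\bar\sigma$ is small. Thus $\sigma_i\ge\sigma_k$ for $i\le k$.

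The right-hand side of the shifted systems at iteration $i$ has modulus at least $\sigma_i/2$, and $\|B_i\|\le1$. Therefore, for small $\bar\sigma$,
$$\beta_k\ge\min\Big\{\beta_0,\ \frac{\sigma_k}{2\lambda_{\max}(\lambda_{\max}+1)}\Big\}\ge\sigma_k^2\ge\|p_k\|^2 .$$
This gives (S2) at iteration $k$. ∎

**Remark.** It is suggested in [5] that the Lagrangian could replace $f$ in the acceptance test. Suppose that $L(\cdot,s_k)$ replaces $f$ in $\phi$ and in the affine part of $q_k$. Each side of (S4) then changes by at most $\sigma_k(\|c_k\|+\|c_{k+1}\|)$.

In (9), this only introduces factors $1\pm\sigma_k/\mu$, so we still have $w=O(\sigma_k\bar\tau)$. The change in (S4) is then $O(\zeta\sigma_k^2)$, which the proof of (7) already allows. All the lower bounds therefore hold for this variant too.

### 3.3 Upper bounds

In this subsection we run Algorithm 1 under (A1)–(A3), with $\epsilon\le1$. We fix $K'>K$ and assume that $R:=R_{K'}(\Lambda)>0$. Let $r_0<\dots<r_j=R$ be a $K'$-ladder in $\Lambda$. We write $T=T_\epsilon$, $\tau_k=1/\lambda_k$ and $h_k=h_k(\lambda_k)$.

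Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $M,K,K',\mu,\Delta$. They may also depend on
$$|\Lambda|,\qquad\max\Lambda,\qquad1/\min\Lambda,\qquad1/\eta,\qquad1/(1-\eta), \tag{11}$$
but at most polynomially, with an absolute degree.

Put
$$a_k^2=\|p_k\|^2+\|c_k\|,\qquad\pi_k=\mu\|c_k\|+s_k^Tc_k\ge\|c_k\|/M .$$
The number $\pi_k$ is the refund given by the full vertical step. Indeed, for $d=\alpha v_k^c+h$ with $h=h_k(\lambda)$,
$$\Delta q_k(d)=\alpha\pi_k+\lambda\|h\|^2+\tfrac12h^TB_kh . \tag{12}$$
The step passes the test exactly when
$$E_k(d):=\phi(x_k+d,\mu)-q_k(d)\le(1-\eta)\Delta q_k(d). \tag{13}$$

**Lemma 4.** *The trial step with shift $1/r_1$ passes whenever $\alpha\|c_k\|\le(1-\eta)/(KM^3)$. Algorithm 1 is well defined and admissible with $\varrho=(1-\eta)/(KM^4)$. Moreover, $\sum_{k<T}a_k^2=O(1)$ and $T=O(\epsilon^{-2})$.*

*Proof.* By (A3) and $B_k\succeq0$,
$$E_k(d)\le K\|d\|^2\le K\|h\|^2+KM^2\alpha^2\|c_k\|^2 .$$
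By (1), $K\le(1-\eta)/r_1$. The first claim now follows from (12) and (13). Since $\|c_k\|\le M\|v_k^c\|$, it implies (S2).

By monotonicity, $\|c_k\|\le\Delta/\mu$, so $\alpha_k=\Omega(1)$. Hence $\Delta q_k(d_k)=\Omega(a_k^2)$, and summing (S4) gives $\sum_{k<T}a_k^2=O(1)$. Finally, $a_k^2>\epsilon^2$ for $k<T$. ∎

The next lemma shows that a long run must resemble a run on the helix. At most iterations, the reduced Hessian nearly annihilates the reduced gradient.

**Lemma 5.** *For $k<T$,*
$$p_{k+1}=p_k+H_kh_k+O(a_k^2). \tag{14}$$
*Moreover,*
$$\sum_{k<T,\ p_k\ne0}\frac{\|H_kp_k\|^2}{\|p_k\|}=O(\epsilon^{-1/2}). \tag{15}$$

*Proof.* We have $a_k=O(1)$, $\|v_k^c\|=O(a_k^2)$ and $\|d_k\|=O(a_k)$. By (A1) and (A2), each of $P_k$, $s_k$, $W_k$ and $H_k$ changes by $O(a_k)$ in one step. Thus
$$p_{k+1}=P_{k+1}\nabla_xL(x_{k+1},s_k)=P_{k+1}(p_k+W_kd_k)+O(a_k^2),$$
which gives (14).

Let $\Psi_k=p_k^TH_kp_k$. For an eigenvalue $\xi$ of $H_k$, put $\varphi=1/(\max\{\xi,0\}+\lambda_k)$. Passing from $p_k$ to $p_k+H_kh_k$ multiplies the corresponding component by $1-\xi\varphi$. Since $\xi\varphi\le1$,
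$$\xi(1-\xi\varphi)^2=\xi-\xi^2\varphi(2-\xi\varphi)\le\xi-\xi^2\varphi .$$
This holds for eigenvalues of either sign. Together with (14), it gives
$$\Psi_{k+1}\le\Psi_k-D_k+O(a_k^3),\qquad D_k:=\frac{\|H_kp_k\|^2}{\|H_k\|+\max\Lambda}.$$

Let $S(t)=\operatorname{sign}(t)\sqrt{|t|}$. This function is increasing, and for $D>0$,
$$S(t+D)-S(t)\le\sqrt{2D},\qquad S(t)-S(t-D)\ge\frac{D}{2\sqrt{|t|+D}} .$$
Since $|\Psi_k|+D_k=O(\|p_k\|^2)$, we obtain
$$S(\Psi_{k+1})\le S(\Psi_k)-\Omega\Big(\frac{\|H_kp_k\|^2}{\|p_k\|}\Big)+O(a_k^{3/2}),$$
where the middle term is omitted if $p_k=0$.

The values $S(\Psi_k)$ are bounded. By Hölder's inequality and Lemma 4,
$$\sum_{k<T}a_k^{3/2}\le\Big(\sum_{k<T}a_k^2\Big)^{3/4}T^{1/4}=O(\epsilon^{-1/2}).$$
Summing over $k$ proves (15). ∎

Put $\delta=\epsilon^{1/6}$. Call an iteration $k<T$ *flat* if
$$\|c_k\|\le\delta\epsilon,\qquad\|p_k\|\le\delta,\qquad\|H_kp_k\|\le\delta\|p_k\| . \tag{16}$$
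The first condition implies $\|p_k\|>\epsilon$, because the algorithm has not stopped. For $p_k\ne0$, define
$$\hat\pi_k=\frac{\pi_k}{\|p_k\|^2}\ge0,\qquad K_k=\frac{p_k^T\nabla^2f(x_k)p_k+\mu\|c''(x_k)[p_k,p_k]\|}{2\|p_k\|^2}\le K .$$

**Lemma 6.** *There is $\delta_0=\Omega(1)$ such that the following holds if $\delta\le\delta_0$ and iteration $k$ is flat. Each trial step $d=v_k^c+h_k(1/r)$ satisfies*
$$\frac{\Delta q_k(d)}{\|p_k\|^2}=\hat\pi_k+r+O(\delta),\qquad\frac{E_k(d)}{\|p_k\|^2}=K_kr^2+O(\delta). \tag{17}$$
*The accepted step has $\alpha_k=1$, and*
$$\hat\pi_{k+1}=K_k\tau_k^2+O(\delta),\qquad K_{k+1}=K_k+O(\delta). \tag{18}$$

*Proof.* We have $\|B_kp_k\|\le\|H_kp_k\|\le\delta\|p_k\|$ and $\|v_k^c\|\le M\delta\|p_k\|$. Hence
$$d=-rp_k+O(\delta\|p_k\|),\qquad d^TB_kd=O(\delta\|p_k\|^2).$$
Since $c_k+J_kd=0$ and $\|p_k\|\le\delta$, Taylor's formula gives
$$c(x_k+d)=\tfrac12r^2c''(x_k)[p_k,p_k]+O(\delta\|p_k\|^2). \tag{19}$$
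Now (17) follows from (12), (19) and the second-order expansion of $f$.

Lemma 4 gives $\alpha_k=1$. By (14) and (16), $p_{k+1}=p_k+O(\delta\|p_k\|)$, which implies $K_{k+1}=K_k+O(\delta)$. Finally, $s_{k+1}=s_k+O(\delta)$ and
$$s_k^Tc''(x_k)[p_k,p_k]=p_k^T\nabla^2f(x_k)p_k-p_k^TH_kp_k .$$
The last term is $O(\delta\|p_k\|^2)$. Inserting (19) into the definition of $\pi_{k+1}$ gives the first relation in (18). ∎

**Theorem 3.** *Let (A1)–(A3) hold, let $K'>K$, and suppose that $R_{K'}(\Lambda)>0$. For $\epsilon\le1$, Algorithm 1 satisfies*
$$T_\epsilon\le\frac{\Delta}{R_{K'}(\Lambda)\,\epsilon^2}+O(\epsilon^{-11/6}),$$
*where the implied constant is at most polynomial in the quantities (11).*

*Proof.* We may assume that $\delta$ is below any given threshold of size $\Omega(1)$. Otherwise $\epsilon^{-1/6}=O(1)$, and Lemma 4 already gives the claim.

*Few iterations are not flat.* By Lemma 4, the first condition in (16) fails $O(\delta^{-1}\epsilon^{-1})$ times, and the second fails $O(\delta^{-2})$ times. If the first holds and the third fails, the iteration contributes more than $\delta^2\epsilon$ to (15). So the number of iterations that are not flat is
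$$O(\delta^{-2}\epsilon^{-3/2})=O(\epsilon^{-11/6}).$$
The flat iterations therefore form $O(\epsilon^{-11/6})$ maximal blocks of consecutive indices.

*Each block climbs the ladder.* At the first iteration of a block, $\tau_k\ge r_1$ by Lemma 4. Now let $k-1$ and $k$ be flat, and suppose that $\tau_{k-1}\ge r_{i-1}$ for some $1\le i\le j$. Put $K_k^+=\max\{K_k,0\}\le K$. By (18) and $\hat\pi_k\ge0$,
$$\hat\pi_k\ge K_k^+r_{i-1}^2-O(\delta).$$
For the trial step $d=v_k^c+h_k(1/r_i)$, (17) and (1) then give
$$\begin{aligned}\frac{E_k(d)-(1-\eta)\Delta q_k(d)}{\|p_k\|^2}&\le K_k^+\big(r_i^2-(1-\eta)r_{i-1}^2\big)-(1-\eta)r_i+O(\delta)\\&\le-(1-\eta)\Big(1-\frac K{K'}\Big)r_i+O(\delta)<0 .\end{aligned}$$
This step passes the test. Since smaller shifts are tried first, $\tau_k\ge r_i$. It follows that $\tau_k\ge R$ throughout each block, except possibly in its first $|\Lambda|$ iterations.

*The refunds telescope.* At a flat iteration, the decrease $\Delta q_k(d_k)-E_k(d_k)$ is nonnegative and $\|p_k\|>\epsilon$. By (17) and (18),
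$$\frac{\phi(x_k,\mu)-\phi(x_{k+1},\mu)}{\epsilon^2}\ge\frac{\Delta q_k(d_k)-E_k(d_k)}{\|p_k\|^2}=\tau_k+\hat\pi_k-\hat\pi_{k+1}+O(\delta).$$
Over one block, the differences $\hat\pi_k-\hat\pi_{k+1}$ sum to at least $-O(1)$, because the first value is nonnegative and the last is bounded by (18). The remaining iterations do not increase $\phi$. Summing over all blocks gives
$$\Delta\epsilon^{-2}\ge RT-O(\epsilon^{-11/6})-O(\delta T).$$
By Lemma 4, $\delta T=O(\epsilon^{-11/6})$, and the theorem follows. ∎

For a finite grid, $R_K(\Lambda)$ is a step function of $K$ with finitely many jumps. Suppose that $\eta>0$, that $K$ is not a jump, and that $R_K(\Lambda)>0$. Theorems 1 and 3 then show that the best coefficient of $\Delta\epsilon^{-2}$ for this grid is exactly $1/R_K(\Lambda)$, the smallest reachable shift. Optimizing the grid matches Corollary 1(a).

**Corollary 3.** *Let (A1)–(A3) hold.*

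(a) *For every $m\ge1$, $\eta\in[0,1)$ and $\delta>0$, some admissible method with $m$ prescribed shifts satisfies*
$$T_\epsilon\le(1+\delta)\frac{K\Delta}{t_m\epsilon^2}$$
*for all small $\epsilon$, uniformly over problems with the given constants.*

(b) *There is an absolute $a>0$ such that, for $\eta=0$ and $1\le m\le\epsilon^{-a}$, some admissible method with the shifts $8K/i$, $1\le i\le m$, satisfies $T_\epsilon=O(\epsilon^{-2}/m)$. Here the implied constant is independent of $m$.*

*Proof.* (a) Run Algorithm 1 with a threshold $\eta'>\eta$ and the shifts $K'/t_i'$, where $t_i'$ is defined by (2) with $\eta'$. Its runs are admissible for $\eta$. By Lemma 1, the reach is $t_m'/K'$. This tends to $t_m/K$ as $\eta'\downarrow\eta$ and $K'\downarrow K$, so Theorem 3 gives the claim.

(b) Use the threshold $\eta'=1/(m+1)$ and $K'=2K$. For $r_i=i/(8K)$, condition (1) reduces to $i^2\le(1-\eta')(i+1)^2$, which holds for $i\le m$. The quantities (11) are $O(m)$. Theorem 3 therefore gives
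$$T_\epsilon\le\frac{8K\Delta}{m\epsilon^2}+C'm^{N}\epsilon^{-11/6},$$
with $C'$ independent of $m$ and $N$ absolute. Take $a=1/(6N+6)$. ∎

## 4 Numerical consequences

The figures in this section are evaluations of proved bounds, not results of new experiments.

The implementation in [5] uses 31 shifts with ratio $\psi=\sqrt{10}$ and the threshold $\eta=0.01$. By Lemma 1(b), $KR_K(\Lambda)<1.1$, however far this grid is extended. By Corollaries 1 and 2, the method needs more than $0.9K\Delta\epsilon^{-2}$ iterations in the worst case for small $\epsilon$. For the same threshold, (2) gives the following optimal values of $KR_K(\Lambda)$.

| $m$ | 1 | 2 | 3 | 5 | 10 | 31 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $t_m$ | 0.99 | 1.60 | 2.16 | 3.23 | 5.74 | 15.3 | 99 |

Two well-placed shifts already reach further than the whole geometric grid, and 31 reach more than 13 times further. Placing them requires knowledge of $K$, which the geometric grid does not use.

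The same obstruction occurs at a nondegenerate minimizer. Consider Powell's problem [10], which is tested in [5]:
$$\min_{x\in\mathbb R^2}\ -x_1+\rho(\|x\|^2-1)\quad\text{subject to}\quad\|x\|^2-1=0 .$$

**Theorem 4.** *Let $\rho\ge100$, and start at $(\cos\vartheta_0,\sin\vartheta_0)$ with $0<\vartheta_0\le0.1$. Suppose that every step satisfies (S1) and (S4) with $\alpha_k=1$, $B_k=W_k$ and $\lambda_k\in\{10^{i/2}:i\in\mathbb Z\}$. Then $\|p_k\|\ge\sin(0.99^k\vartheta_0)$ for all $k$.*

*Proof.* Write the current iterate as $r(\cos\vartheta,\sin\vartheta)$. Assume inductively that $0<\vartheta\le0.1$ and $0\le c\le2\cdot10^{-4}\vartheta^2$.

We have $\|p\|=\sin\vartheta$ and $W=(\cos\vartheta/r)I$. The horizontal step has length $w=0$ or $w=\sin\vartheta/(\lambda+\cos\vartheta/r)$. The next iterate satisfies
$$c_+=\frac{c^2}{4r^2}+w^2,\qquad\vartheta_+=\vartheta-\arctan\frac{2rw}{r^2+1}.$$
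The first coordinate increases by at most $w\sin\vartheta$. So (S4) gives $(\rho+\mu_k)(c_+-c)\le w\sin\vartheta$, and hence
$$w(w-0.01\sin\vartheta)\le c .$$

If $w\ne0$ and $\lambda\le10^{3/2}$, then $w\ge0.03\sin\vartheta$. The left side is then at least $6\cdot10^{-4}\sin^2\vartheta>c$, a contradiction. Thus $w=0$ or $\lambda\ge100$, and in both cases $w\le0.01\vartheta$. It follows that $0.99\vartheta\le\vartheta_+\le\vartheta$ and
$$0\le c_+\le1.01\cdot10^{-4}\vartheta^2\le2\cdot10^{-4}\vartheta_+^2 .$$
This completes the induction. ∎

After 1000 steps, the residual therefore exceeds $4.3\cdot10^{-5}\vartheta_0$. If the parameter $t$ in [5, Table 5] is read as the starting angle, this agrees with the five failures reported for $\rho=100$. For $t=0.1$, the reported residual is $4.96\cdot10^{-6}$ and our bound is $4.3\cdot10^{-6}$.

This agreement is only suggestive. For $\rho=10$, the same argument predicts more iterations than the table reports, so those experiments appear to differ in some detail from the setting of Theorem 4.

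## 5 Conclusions

For methods satisfying (S1)–(S4) on problems satisfying (A1)–(A3), the reach of the shift grid determines the leading term of the optimal worst-case complexity. A fixed number $m$ of shifts improves the coefficient by the factor $t_m\le m$ and cannot improve the order $\epsilon^{-2}$. In particular, $\mathrm{SSARC_qK}$ with exact Hessians has no $O(\epsilon^{-3/2})$ bound. Lengthening its grid, lowering its acceptance threshold, or using the Lagrangian in its test does not change this.

The matching upper bounds are proved for Algorithm 1, not for $\mathrm{SSARC_qK}$ itself. Under simple decrease, the lower bound $\Omega(\epsilon^{-2}/m)$ holds for $m$ up to order $\epsilon^{-1/2}$, but we have matched it only for $m\le\epsilon^{-a}$ with a small $a>0$. Methods that damp the vertical step close to the feasible set, and nonmonotone methods, lie outside our class.
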